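\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent{\bf Proof}\ \,}{\hfill$\blacksquare$\medskip}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\one}{{\bf 1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf On Base Station Placement among Any Number of Identical Collinear Sensors in a Lossy Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A base station runs a Kalman filter on the measurements of $N$ identical sensors placed on a line. Packets arrive independently, with a probability $f$ that is a convex, nonincreasing function of distance with $f(0)=1$. Topcu, Hsu and Poolla showed for $N=2$ that the expected error covariance after one step is smallest at a sensor location. We prove for every $N$ that each weighted trace of this covariance is minimized at a sensor location. The same holds over every horizon, and for the long-run average cost, provided that either $e^{-f}$ is concave (as it is when $f$ is exponential) or some sensor location receives an expected number of packets per step above an absolute constant. Examples show that piecewise concavity in the location fails with three sensors, and that the optimum can lie between sensors that are not identical.
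\end{abstract}

\section{Introduction}

A wireless sensor network loses part of the data it collects, and the quality of its state estimates depends on how often this happens. Kalman filtering with given loss rates has been studied extensively \cite{Sinopoli,Liu,Chiuso}. The loss rates are themselves partly a design choice, because they depend on where the receiver is placed. Related placement questions for controllers are treated in \cite{Robinson,Quevedo}.

Topcu, Hsu and Poolla \cite{THP} asked where to place the base station when the arrival probability is a convex, decreasing function $f$ of distance with $f(0)=1$. For two identical sensors they showed that the expected error covariance after one step is matrix concave in the location, so that a sensor location is optimal. They also treated two scalar sensors that differ only in their noise variance. On the basis of simulations, they suggested that for any number of collinear sensors the covariance is concave between consecutive sensors. We know of no later work that extends their result to more sensors or to more than one step.

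In this paper we treat any number of identical collinear sensors, with arbitrary spacing, vector-valued measurements and independent losses. The suggested concavity turns out to be false. Nevertheless, for convex nonincreasing $f$ with $f(0)=1$, weighted traces of the expected error covariance are minimized at a sensor location in each of the following cases.
\begin{enumerate}
\item The horizon is one step, as in \cite{THP}. No further condition on $f$ is needed.
\item The horizon is arbitrary and $e^{-f}$ is concave. This covers every log-convex $f$, including the model $f(r)=e^{-r}$ used in \cite{THP}.
\item The horizon is arbitrary, and at some sensor location the expected number of packets received per step is at least an absolute constant.
\end{enumerate}
The last two cases include the long-run average cost. In the first two we prove a matrix inequality: the expected covariance at a point between two sensors dominates a convex combination of its values at those sensors, with weights that do not depend on the process.

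These results resemble the node optimality theorems of Hakimi \cite{Hakimi} and Levy \cite{Levy}. Those theorems rest on a cost that is a sum of concave functions of distance, which ours is not. Our first reduction is the classical comparison of Bernoulli sums with equal means \cite{Hoeffding}. We then vary all the Bernoulli parameters at once, as is done for entropy in \cite{Hillion}. For longer horizons we express derivatives through one-site and two-site differences of a resolvent, a device familiar from the theory of random media \cite{Mourrat,Duerinckx}.

Section \ref{sec:prelim} collects the facts about Kalman filtering that we use. Section \ref{sec:main} formulates the problem and proves the three results. Section \ref{sec:general} discusses other networks and unequal sensors.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Kalman Filtering}

The process and the measurements are
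\[
x_{k+1}=Ax_k+w_k,\qquad y_k^i=Cx_k+\tilde w_k^i,\quad i=1,\dots,N.
\]
The vectors $x_0$, $w_k$, $\tilde w_k^i$ are independent centered Gaussians with covariances $P_0\succeq0$, $Q\succeq0$, $R\succ0$. All matrices are real and may vary with time, but $C$ and $R$ are the same for all sensors. We write $^*$ for the transpose and $\succeq$ for the Loewner order.

The filter knows which packets have arrived. Let $P_T$ be the error covariance of $x_T$ given the packets received at times $0,\dots,T-1$. It depends only on the numbers $s=(s_0,\dots,s_{T-1})$ of packets received at those times. Fix a vector $\zeta$. Expressing $x_0,w_0,\dots,w_{T-1}$ through one standard Gaussian vector $\Xi$, we can write $\zeta^*x_T=\nu^*\Xi$ and $R^{-1/2}Cx_k=B_k\Xi$. Gaussian conditioning gives
\begin{equation}\label{eq:phi}
\zeta^*P_T\zeta=\varphi(s):=\nu^*G\nu,\qquad G=\Big(I+\sum_k s_kB_k^*B_k\Big)^{-1}.
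\end{equation}
This defines $\varphi$ on $[0,\infty)^T$. It has two standard properties.
\begin{itemize}
\item[(F1)] The function $\varphi$ is nonincreasing in each $s_k$ and jointly convex. For positive $s$ it is jointly concave in $(1/s_0,\dots,1/s_{T-1})$.
\item[(F2)] As a function of one coordinate $s_k$, it is a constant plus a finite sum $\sum_j b_j/(p_j+s_k)$ with $b_j\ge0$ and $p_j>0$.
\end{itemize}
Indeed, $\varphi(s)=\max_y(2\nu^*y-y^*G^{-1}y)$ is a maximum of nonincreasing affine functions of $s$. It is also the minimum, over linear estimators based on the averaged measurements, of a mean square error that is affine in the noise covariances $R/s_k$. This gives (F1). Property (F2) follows by simultaneous diagonalization.

For positive $s$ define
\[
u_k=B_kG\nu,\quad \Pi_{kl}=B_kGB_l^*,\quad \Pi_k=\Pi_{kk},\quad
a_k(\eps)=\eps(I+\eps\Pi_k)^{-1}u_k .
\]
From \eqref{eq:phi} and $G(G^{-1}-I)G\preceq G$ we obtain
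\begin{equation}\label{eq:Pi}
0\preceq(\Pi_{kl})_{k,l}\prec\operatorname{diag}(I/s_k),\qquad
\sum_{l\ne k}s_l\Pi_{kl}\Pi_{lk}\preceq\Pi_k-s_k\Pi_k^2 .
\end{equation}
With ${\bf e}_k$ the $k$th unit vector, the matrix inversion lemma gives
\begin{equation}\label{eq:onesite}
\varphi(s+\eps{\bf e}_k)-\varphi(s)=-u_k^*a_k(\eps),\qquad \eps\ge-s_k .
\end{equation}

\subsection{Kalman Filtering with Packet Losses}
\label{sec:losses}

We will need to differentiate the expected covariance in the arrival probabilities when one packet per step is guaranteed. Let $\lambda_i:[0,1]\to[0,1]$ be finitely many smooth functions of a parameter $t$, and put
\[
\mu=\sum_i\lambda_i,\qquad v_i=\lambda_i',\qquad \delta=\mu'=\sum_iv_i,\qquad z=\Big(\sum_iv_i^2\Big)^{1/2}.
\]
For independent Bernoulli variables $\gamma_i$ with means $\lambda_i(t)$, let
\[
Y=\sum_i\gamma_i,\quad U=\sum_iv_i\gamma_i,\quad V=\delta-U,\quad
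\bar U=\sum_iv_i^2\gamma_i,\quad \bar V=z^2-\bar U .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
U^2\le Y\bar U\le Yz^2 .
\end{equation}
Write $\Delta\psi(s)=\psi(s+1)-\psi(s)$. At the count $s=1+Y$ define
\begin{align*}
L\psi&=V\Delta\psi(s)+U\Delta\psi(s-1),\\
L^{(2)}\psi&=(U^2-\bar U)\Delta^2\psi(s-2)+2UV\Delta^2\psi(s-1)+(V^2-\bar V)\Delta^2\psi(s).
\end{align*}
Terms with zero coefficient are omitted. Note that $U=0$ if $Y=0$, and $U^2=\bar U$ if $Y\le1$.

Take an independent copy of these variables at each time $k$, marked by a subscript $k$, and let $\Phi(t)=\E\,\varphi(1+Y_0,\dots,1+Y_{T-1})$. Let $\partial_{ik}\varphi\le0$ be the value of $\varphi$ with $\gamma_{ik}=1$ minus its value with $\gamma_{ik}=0$. An expectation is affine in each Bernoulli parameter, so
\begin{equation}\label{eq:derivs}
\begin{split}
\Phi'&=\E\sum_kL_k\varphi,\\
\Phi''&=\E\Big[\sum_kL_k^{(2)}\varphi+\sum_{k\ne l}L_kL_l\varphi+\sum_{i,k}\lambda_i''\,\partial_{ik}\varphi\Big].
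\end{split}
\end{equation}

Finally, suppose that $F''+\alpha\delta F'\le0$ on $[0,1]$ for a function $F$ and a constant $\alpha$. Then $e^{\alpha\mu}F'$ is nonincreasing, so $F$ is a concave function of the variable $\theta$ below, and
\begin{equation}\label{eq:chord}
F(t)\ge(1-\theta)F(0)+\theta F(1),\qquad
\theta=\int_0^te^{-\alpha\mu}\Big/\int_0^1e^{-\alpha\mu}.
\end{equation}

\section{Base Station Placement}
\label{sec:main}

\subsection{Problem Formulation}

The sensors are at $\xi_1\le\dots\le\xi_N$ on the real line, and the base station is at $d$. A packet from sensor $i$ arrives with probability $f(|d-\xi_i|)$, independently of the other packets and of the process and noises. Throughout,
\[
f:[0,\infty)\to[0,1]\ \text{ is convex and nonincreasing, with } f(0)=1 .
\]
We do not assume that $f$ is differentiable. Let
\[
J_T(d)=\E\,P_T,\qquad M(d)=\sum_if(|d-\xi_i|).
\]
Thus $M(d)$ is the expected number of packets received per step. Since $P_0$ is arbitrary, $J_1$ is the conditional expectation $\E[P_{k+1}\mid P_k]$ studied in \cite{THP}.

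By a \emph{finite-horizon cost} we mean $\sum_{T=1}^K\tr(W_TJ_T(d))$ with all $W_T\succeq0$. By a \emph{long-run cost} we mean
\[
\liminf_{K\to\infty}\frac1K\sum_{T=1}^K\tr(WJ_T(d)),\qquad W\succeq0 .
\]
This is the weighted trace of the steady-state expected covariance whenever the latter exists. A lower limit commutes with a minimum over finitely many sequences. Hence, if every finite-horizon cost is minimized at a sensor location, so is every long-run cost.

\subsection{The $N$ Sensor Case}
\label{sec:N}

By (F1), a location outside $[\xi_1,\xi_N]$ is no better than the nearest sensor. We therefore fix consecutive sensors $\xi_j<\xi_{j+1}$ and write
\[
d=(1-t)\xi_j+t\xi_{j+1},\quad t\in[0,1],\qquad q=f(\xi_{j+1}-\xi_j),\qquad g=1-q .
\]
We call the other $N-2$ sensors the \emph{outer} sensors.

By convexity, the arrival probabilities of sensors $j$ and $j+1$ are at most $1-gt$ and $1-g(1-t)$. Let $Z$ be a sum of two independent Bernoulli variables with these means, and let $Z'$ be $1$ plus a Bernoulli variable with mean $q$. Both take values in $\{0,1,2\}$ and have mean $1+q$, while $\Prob(Z=0)=g^2t(1-t)$. Hence, for any $\psi$,
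\begin{equation}\label{eq:pair}
\E\,\psi(Z)=\E\,\psi(Z')+g^2t(1-t)\,\Delta^2\psi(0).
\end{equation}

Now choose for each outer sensor a smooth function $\lambda_i(t)$ that bounds its arrival probability from above, with equality at $t=0,1$. Add the constant function $q$ to this family, and form $\Phi$ as in Section \ref{sec:losses}. Applying (F1) and \eqref{eq:pair} at each time in turn gives
\begin{equation}\label{eq:reduction}
\zeta^*J_T(d)\zeta\ge\Phi(t),\qquad\text{with equality at } t=0,1 .
\end{equation}

One admissible choice is the affine one,
\begin{equation}\label{eq:affine}
\lambda_i(t)=(1-t)f(|\xi_j-\xi_i|)+tf(|\xi_{j+1}-\xi_i|).
\end{equation}
For this choice $\delta=M(\xi_{j+1})-M(\xi_j)$ is constant, and
\begin{equation}\label{eq:geometry}
|v_i|\le g,\qquad \lambda_i(t)\le\Lambda(t):=1-g\min(t,1-t).
\end{equation}
The first bound follows from the convexity of $f$. The second holds because one of $\lambda_i(0)$, $\lambda_i(1)$ is at most $q$.

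\subsubsection{One Step, Convex Arrival Probabilities}

By (F2) it suffices here to study the functions $\psi_p(s)=1/(p+s)$, $p>0$. We will show that $\E\,\psi_p(1+Y)$ satisfies the hypothesis of \eqref{eq:chord} up to an error, and that the last term of \eqref{eq:pair} compensates for this error. Define
\[
c(n)=\frac2{n(n+1)(n+2)},\qquad r(n)=\frac{7-n}{2(n+1)},\qquad
\mathcal Q_p=L^{(2)}\psi_p+\delta L\psi_p .
\]
We need two preliminary results.

\begin{lemma}\label{lem:pointwise}
Let $n=p+Y$. For every outcome,
\begin{align*}
\mathcal Q_p\le{}&-\frac1{(n+2)(n+3)}\Big(\delta+\frac{n-3}{n(n+1)}U\Big)^2\\
&-c(n+1)\bar V+\one_{\{Y\ge2\}}\,c(n)r(n)\bar U .
\end{align*}
If $p\ge1$, then $\mathcal Q_p\le0$.
\end{lemma}

\begin{proof}
By definition,
\begin{align*}
\mathcal Q_p={}&(U^2-\bar U)c(n-1)+2UVc(n)+(V^2-\bar V)c(n+1)\\
&-(U+V)\Big(\frac U{n(n+1)}+\frac V{(n+1)(n+2)}\Big).
\end{align*}
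Completing the square in $V$ shows that $\mathcal Q_p$ equals the first two terms in the statement plus
\[
(U^2-\bar U)c(n-1)-\frac{2n^2+7n-3}{n^2(n+1)^2(n+2)}\,U^2 .
\]
This remainder vanishes for $Y=0$ and is nonpositive for $Y=1$. For $Y\ge2$ it equals
\[
\frac{c(n-1)+c(n)r(n)}{n}\,U^2-c(n-1)\bar U .
\]
The coefficient of $U^2$ is positive, since $r(n)>-1/2$. The bound $U^2\le n\bar U$ from \eqref{eq:CS} gives the first claim.

If $p\ge1$, then $U^2\le(n-1)\bar U$, and the remainder is at most
\[
\big[(n-1)r(n)c(n)-c(n-1)\big]\bar U/n .
\]
This is nonpositive, because $(n-1)r(n)\le1$ is equivalent to $(n-3)^2\ge0$.
\end{proof}

For $n\ge2$ and $\lambda\in[0,1]$ define
\[
\beta(\lambda)=\frac{10}{5+\lambda},\qquad
\chi_n(\lambda)=\Big(1+r(n)-\frac1\lambda\Big)_+,\qquad
h=\frac{\beta^2\chi_2}6,
\]
with $\chi_n(0)=0$. Since $r(n)\le5/6$, the function $\chi_n(\lambda)/\lambda$ is nondecreasing on $(0,1]$. So are $\lambda\beta$ and $\lambda\beta^2$, and therefore so are $\beta\chi_n$ and $h$. Partial fractions give
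\begin{equation}\label{eq:inth}
\int_0^1h=\frac{50}3\int_{6/11}^1\frac{11/6-1/\lambda}{(5+\lambda)^2}\,d\lambda
=\frac{25}{54}-\frac23\ln\frac{61}{36}<0.112 .
\end{equation}
Also $n(n+1)(n+2)\le(n+1)^3\le(6/e)^3e^{(n+1)/2}$, so
\begin{equation}\label{eq:clower}
c(n)\ge\frac{e^{5/2}}{108}\,e^{-n/2}>0.112\,e^{-n/2},\qquad n>0 .
\end{equation}

\begin{lemma}\label{lem:excess}
If $|v_i|\le g$ and $\lambda_i\le\Lambda\le1$ for all $i$, then
\[
\E\,\mathcal Q_p\le g^2h(\Lambda)\,e^{-(p+\mu)/2}.
\]
\end{lemma}

\begin{proof}
For $\lambda_i>0$, independence gives
\[
\E[(1-\gamma_i)c(n+1)]=(1/\lambda_i-1)\,\E[\gamma_ic(n)].
\]
Lemma \ref{lem:pointwise} therefore implies
\[
\E\,\mathcal Q_p\le g^2\,\E\Big[\one_{\{Y\ge2\}}\,c(n)\sum_i\gamma_i\chi_n(\lambda_i)\Big].
\]
We have $\chi_n=0$ for $n\ge7$. Since $r$ is decreasing,
\begin{equation}\label{eq:chi}
\chi_n/r(n)\le\chi_m/r(m),\qquad 2\le m\le n<7 .
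\end{equation}
The function $c(n)r(n)e^{n/2}$ decreases on $[2,7)$, because its logarithmic derivative is less than $\frac12-\frac1n-\frac1{7-n}<0$. Thus
\begin{equation}\label{eq:excess}
\E\,\mathcal Q_p\le g^2e^{-p/2}\,\E\Big[\one_{\{2\le Y\le6\}}\,c(Y)\sum_i\gamma_i\chi_Y(\lambda_i)\Big].
\end{equation}

Write $\beta_i=\beta(\lambda_i)$. We claim that, for every set $\mathcal I$ of $m\in\{2,\dots,6\}$ indices with positive $\lambda_i$,
\begin{equation}\label{eq:claim}
c(m)\prod_{i\in\mathcal I}\beta_i\ \sum_{i\in\mathcal I}\chi_m(\lambda_i)\le h(\Lambda).
\end{equation}
If $m=2$, label the indices so that $\lambda_1\ge\lambda_2$. Then
\[
\chi_2(\lambda_1)+\chi_2(\lambda_2)
\le\chi_2(\lambda_1)\frac{\lambda_1+\lambda_2}{\lambda_1}
\le2\chi_2(\lambda_1)\frac{5+\lambda_2}{5+\lambda_1}
=2\chi_2(\lambda_1)\frac{\beta_1}{\beta_2}.
\]
As $c(2)=1/12$, the left side of \eqref{eq:claim} is at most $h(\lambda_1)\le h(\Lambda)$.

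For $m=3,4,5,6$, the number $2^{m-1}m\,c(m)r(m)$ equals $\frac15,\frac4{25},\frac8{63},\frac4{49}$ respectively. Use $\beta\le2$ for all but one factor in each summand, and then \eqref{eq:chi}. This bounds the left side of \eqref{eq:claim} by $\frac15\cdot\frac65\,\beta(\Lambda)\chi_2(\Lambda)$. That is at most $h(\Lambda)$, since $\beta/6\ge5/18>6/25$. The claim follows.

By \eqref{eq:claim}, the expectation in \eqref{eq:excess} is at most
\[
h(\Lambda)\,\E\prod_i\beta_i^{-\gamma_i}
=h(\Lambda)\prod_i\Big(1-\frac{\lambda_i}2+\frac{\lambda_i^2}{10}\Big)\le h(\Lambda)e^{-\mu/2}.
\]
The last step uses $e^{-\lambda/2}\ge1-\lambda/2+\lambda^2/8-\lambda^3/48$.
\end{proof}

\begin{proposition}\label{prop:one}
Consider any number of identical collinear sensors, and let $f$ be convex and nonincreasing with $f(0)=1$. For $d=(1-t)\xi_j+t\xi_{j+1}$ with $t\in[0,1]$,
\[
J_1(d)\succeq(1-\theta)J_1(\xi_j)+\theta J_1(\xi_{j+1}),\qquad
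\theta=\frac{1-e^{-\delta t}}{1-e^{-\delta}},
\]
where $\delta=M(\xi_{j+1})-M(\xi_j)$, and $\theta=t$ if $\delta=0$.
\end{proposition}

\begin{proof}
Let $X_d$ be the number of packets received at $d$. By (F2), it suffices to prove the inequality for $\E\,\psi_p(X_d)$, for each $p>0$. In this proof $Y$ and $\mu$ refer to the outer sensors alone, with the probabilities \eqref{eq:affine}. Define
\[
F(t)=g\,\E\,\psi_p(1+Y)+q\,\E\,\psi_{p+1}(1+Y).
\]
Then $F(t)=\E\,\psi_p(X_d)$ at $t=0,1$. The function $c$ is convex, so \eqref{eq:pair}, Jensen's inequality and \eqref{eq:clower} give
\begin{equation}\label{eq:gain}
\begin{split}
\E\,\psi_p(X_d)&\ge F(t)+g^2t(1-t)\,\E\,c(p+Y)\\
&\ge F(t)+0.112\,t(1-t)\,g^2e^{-(p+\mu)/2}.
\end{split}
\end{equation}
By \eqref{eq:derivs}, \eqref{eq:geometry} and the two lemmas,
\[
F''+\delta F'=g\,\E\,\mathcal Q_p+q\,\E\,\mathcal Q_{p+1}\le g^3h(\Lambda(t))\,e^{-(p+\mu)/2}.
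\]

Let $\eta$ solve $-\eta''=g\,h(\Lambda(t))$ with $\eta(0)=\eta(1)=0$. It is nonnegative and symmetric about $1/2$. By \eqref{eq:inth},
\[
\eta'(0)=\int_0^{1/2}g\,h(1-gt)\,dt<0.112 .
\]
On $[0,1/2]$ the function $\eta''$ is nondecreasing, so $\eta'$ is convex there and $\eta'(t)\le(1-2t)\eta'(0)$. Integration and symmetry give $\eta(t)\le0.112\,t(1-t)$ on $[0,1]$.

Put $\rho=g^2e^{-(p+\mu)/2}\eta$. Since $\mu'=\delta$ is constant,
\[
\rho''+\delta\rho'=g^2e^{-(p+\mu)/2}\big(\eta''-\delta^2\eta/4\big)\le-g^3h(\Lambda(t))\,e^{-(p+\mu)/2}.
\]
Hence \eqref{eq:chord} applies to $F+\rho$ with $\alpha=1$. By \eqref{eq:gain}, $F+\rho$ is a lower bound for $\E\,\psi_p(X_d)$, and it is exact at $t=0,1$.
\end{proof}

\begin{corollary}
Under the hypotheses of Proposition \ref{prop:one}, for every $W\succeq0$ the cost $\tr(WJ_1(d))$ is minimized at a sensor location.
\end{corollary}

For $N=2$ we have $J_1(\xi_1)=J_1(\xi_2)$, and Proposition \ref{prop:one} gives Corollary 1 of \cite{THP}. For larger $N$ we do not assert that one sensor is best for all $W$ and $P_0$.

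\subsubsection{Any Horizon, Concave $e^{-f}$}

Over a longer horizon, the location also affects the distribution of every intermediate covariance. This effect appears in the terms $L_kL_l\varphi$ of \eqref{eq:derivs}. The next lemma bounds their sum by a sum over single times, with no constant depending on $T$.

\begin{lemma}\label{lem:cross}
Fix positive integers $s_k$. For each $k$, let $\kappa_k$ be a finitely supported real function on the integers $\eps>-s_k$, and put
\[
K_k\varphi=\sum_\eps\kappa_k(\eps)\big[\varphi(\,\cdot+\eps{\bf e}_k)-\varphi\big],
\]
\[
\delta_k=\sum_\eps\eps\,\kappa_k(\eps),\qquad \bar a_k=\sum_\eps\kappa_k(\eps)a_k(\eps).
\]
Suppose that the numbers $b_k(\eps)\ge0$ satisfy, for all $l\ne k$,
\begin{equation}\label{eq:b}
s_l\,b_k(\eps)\ge-\kappa_k(\eps)\delta_l+\sum_\eta\big(\kappa_k(\eps)\kappa_l(\eta)\big)_+\frac{\eta^2}{s_l+\eta}.
\end{equation}
Then
\begin{align*}
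\sum_{k\ne l}K_kK_l\varphi(s)\le{}&2\sum_k\bar a_k^*(I/s_k-\Pi_k)\bar a_k\\
&+2\sum_{k,\eps}b_k(\eps)\,a_k(\eps)^*(\Pi_k-s_k\Pi_k^2)\,a_k(\eps).
\end{align*}
\end{lemma}

\begin{proof}
Fix $k\ne l$ and shifts $\eps,\eta$. Let $u=(u_k,u_l)$, let $\Pi$ be the corresponding $2\times2$ block matrix, and let $D=\operatorname{diag}(\eps I,\eta I)$. A tilde denotes evaluation at $s+\eps{\bf e}_k+\eta{\bf e}_l$. The resolvent identity gives
\[
\tilde\varphi-\varphi=-u^*D\tilde u,\qquad
\tilde u=(I+\Pi D)^{-1}u,\qquad (I+\Pi D)^{-1}=I-\tilde\Pi D .
\]
Write $a_k=a_k(\eps)$ and $a_l=a_l(\eta)$, and put
\[
u^\circ=\big((I+\eps\Pi_k)^{-1}u_k,\ (I+\eta\Pi_l)^{-1}u_l\big),\qquad
y=(\Pi_{kl}a_l,\ \Pi_{lk}a_k).
\]
Then $(I+\Pi D)u^\circ=u+y$, so $u^\circ-\tilde u=(I-\tilde\Pi D)y$. By \eqref{eq:onesite},
\begin{align*}
&\tilde\varphi-\varphi(s+\eps{\bf e}_k)-\varphi(s+\eta{\bf e}_l)+\varphi(s)
=u^*D(u^\circ-\tilde u)=(D\tilde u)^*y\\
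&\qquad=2a_k^*\Pi_{kl}a_l-\eps|\Pi_{kl}a_l|^2-\eta|\Pi_{lk}a_k|^2+(Dy)^*\tilde\Pi(Dy).
\end{align*}
By \eqref{eq:Pi} at the shifted point, the last term lies between $0$ and
\[
\frac{\eps^2}{s_k+\eps}|\Pi_{kl}a_l|^2+\frac{\eta^2}{s_l+\eta}|\Pi_{lk}a_k|^2 .
\]
Multiply the identity by $\kappa_k(\eps)\kappa_l(\eta)$ and sum. Using \eqref{eq:b} and the symmetry between $k$ and $l$, we get
\[
\sum_{k\ne l}K_kK_l\varphi\le2\sum_{k\ne l}\bar a_k^*\Pi_{kl}\bar a_l
+2\sum_{k,\eps}b_k(\eps)\sum_{l\ne k}s_l|\Pi_{lk}a_k(\eps)|^2 .
\]
The two inequalities in \eqref{eq:Pi} finish the proof.
\end{proof}

\begin{lemma}\label{lem:curved}
If $\lambda_i''\ge(\lambda_i')^2$ for all $i$, then $\Phi''+2\delta\Phi'\le0$ for every $T$.
\end{lemma}

\begin{proof}
\emph{Reduction to a scalar inequality.} We apply Lemma \ref{lem:cross} to each outcome with $K_k=L_k$. Thus $\kappa_k(1)=V_k$, $\kappa_k(-1)=-U_k$ and $\delta_k=\delta$.

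Write $\kappa=\kappa_k(\eps)$, and note that $(\kappa V_l)_+\le(\kappa\delta)_++|\kappa U_l|$. The right side of \eqref{eq:b} is therefore at most
\[
(-\kappa\delta)_++|\kappa U_l|\frac{2s_l}{s_l^2-1},
\]
where the second term is absent if $s_l=1$. By \eqref{eq:CS}, $2|U_l|/(s_l^2-1)\le2z/3$ for $s_l\ge2$. Also $-V_k\delta\le U_k\delta$. We may therefore take
\[
b_k(1)=(\delta U_k)_++\tfrac23z|V_k|,\qquad b_k(-1)=(\delta U_k)_++\tfrac23z|U_k| .
\]

Insert the resulting bound in \eqref{eq:derivs}, and use \eqref{eq:onesite} and $\lambda_i''\partial_{ik}\varphi\le v_i^2\partial_{ik}\varphi$. This gives
\[
\Phi''+2\delta\Phi'\le\E\sum_ku_k^*H_k(\Pi_k)u_k
\]
for scalar functions $H_k$ that we now describe. Drop the index $k$, and let $\tau\in[0,1/s)$ be an eigenvalue of $\Pi_k$. Put
\[
m=s-1,\qquad \sigma=1-s\tau,\qquad S=\frac U{1-\tau},\qquad y=S+\frac V{1+\tau},
\]
\[
\omega=\frac{\tau\sigma}{(1+\tau)^2}+\frac{\tau\sigma}{(1-\tau)^2}.
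\]
Then $\delta=(1+\tau)y-2\tau S$, and
\[
H(\tau)=2(1/s-\tau)y^2-2\delta y+2\omega(\delta U)_++H^{(1)}+H^{(2)},
\]
where
\begin{align*}
H^{(1)}&=\frac43\tau\sigma z\Big(\frac{|y-S|}{1+\tau}+\frac{|S|}{1-\tau}\Big)-\frac{\bar U}{1-\tau}-\frac{\bar V}{1+\tau},\\
H^{(2)}&=2\tau\Big[\frac{U^2-\bar U}{(1-\tau)(1-2\tau)}+\frac{2UV}{1-\tau^2}+\frac{V^2-\bar V}{(1+\tau)(1+2\tau)}\Big].
\end{align*}
It remains to prove that $H(\tau)\le0$.

\emph{The case $s=1$.} Here $U=\bar U=S=0$ and $\bar V=z^2$. Thus $H^{(1)}\le\frac49\tau^2y^2$ and $H^{(2)}\le2\tau y^2$. It follows that $H\le(\frac49\tau^2-2\tau)y^2\le0$.

\emph{The case $s\ge2$.} By \eqref{eq:CS}, $\bar U\ge(1-\tau)^2S^2/m$. This gives
\[
H^{(2)}\le2\tau y^2-\frac{2\tau\sigma}{m(1-2\tau)}S^2 .
\]
By the arithmetic-geometric mean and Cauchy--Schwarz inequalities, the first term of $H^{(1)}$ is at most $\sigma(\bar U+\bar V)+\frac49\tau\omega[(y-S)^2+S^2]$. Moreover,
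\[
\sigma\le\frac1{1+\tau},\qquad \frac1{1-\tau}-\sigma=\frac{\tau(s+\sigma)}{1-\tau},\qquad 1-\tau=\frac{m+\sigma}s .
\]
Hence
\[
H^{(1)}\le\tfrac49\tau\omega\,(y^2-2yS+2S^2)-\tau\Big(1+\frac\sigma m\Big)\Big(1+\frac\sigma s\Big)S^2 .
\]
We also have $(\delta U)_+\le(1-\tau^2)|yS|$.

We need two bounds on $\omega$:
\begin{equation}\label{eq:omega}
\omega\le\frac1{4(s+1)}+\frac1{4m}\le\frac13,\qquad \omega\le\frac\sigma s+\frac{2\sigma}m .
\end{equation}
The first follows from $(s+1)\tau+\sigma=1+\tau$ and $m\tau+\sigma=1-\tau$. The second follows from $\tau\le1/s\le1/2$.

Collecting terms, we obtain $H\le-\alpha_1y^2+\alpha_2|yS|-\tau\alpha_3S^2$, where
\begin{gather*}
\alpha_1=2\Big(1-\frac\sigma s\Big)-\frac49\tau\omega,\qquad
\alpha_2=4\tau\Big(1+\sigma\frac{1+\tau^2}{1-\tau^2}\Big),\\
\alpha_3=\Big(1+\frac\sigma m\Big)\Big(1+\frac\sigma s\Big)+\frac{2\sigma}{m(1-2\tau)}-\omega .
\end{gather*}
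Since $\tau=(1-\sigma)/s\le(1-\sigma)/2$,
\[
\frac{2\sigma\tau^2}{1-\tau^2}\le\frac23\sigma(1-\sigma)^2\le\frac8{81}<0.1 .
\]
Consequently
\[
\alpha_2^2\le\frac{16\tau}s(1-\sigma)(1.1+\sigma)^2\le\frac{16\tau}s\cdot\frac{4\,(2.1)^3}{27}\le\frac{22\tau}s .
\]
It therefore suffices to show that $\alpha_1$ and $\alpha_3$ are positive with $\alpha_1\alpha_3\ge11/(2s)$.

If $s=2$, then $\sigma=1-2\tau$, and \eqref{eq:omega} gives $\alpha_1\ge(3-\sigma)/2$ and $\alpha_3\ge8/3+\sigma$. The product is at least $11/3>11/4$.

If $s\ge3$, then \eqref{eq:omega} gives $\alpha_1\ge\frac{52}{27}(1-\sigma/s)$ and $\alpha_3\ge1+\sigma/m$. Since
\[
(1-\sigma/s)(1+\sigma/m)=1+\frac{\sigma(1-\sigma)}{ms}\ge1,
\]
the product is at least $52/27>11/6$.
\end{proof}

\begin{proposition}\label{prop:all}
Consider any number of identical collinear sensors. Let $f$ be nonincreasing with $f(0)=1$, and suppose that $e^{-f}$ is concave. For each $d\in[\xi_j,\xi_{j+1}]$ there is $\theta\in[0,1]$, depending only on $d$, $f$ and the sensor locations, such that
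\[
J_T(d)\succeq(1-\theta)J_T(\xi_j)+\theta J_T(\xi_{j+1})\qquad\text{for all } T\ge1 .
\]
\end{proposition}

\begin{proof}
The hypothesis implies that $f$ is convex. For each outer sensor choose
\[
\lambda_i(t)=-\ln\big[(1-t)e^{-f(|\xi_j-\xi_i|)}+te^{-f(|\xi_{j+1}-\xi_i|)}\big].
\]
By the concavity of $e^{-f}$, this is an upper bound for the arrival probability, and it is exact at $t=0,1$. So \eqref{eq:reduction} holds. These functions and the constant $q$ satisfy $\lambda''=(\lambda')^2$. Lemma \ref{lem:curved} and \eqref{eq:chord} with $\alpha=2$ give the result, since $\theta$ does not depend on $T$, $\zeta$ or the process.
\end{proof}

\begin{corollary}
Under the hypotheses of Proposition \ref{prop:all}, every finite-horizon cost and every long-run cost is minimized at a sensor location.
\end{corollary}

The map $y\mapsto\exp(-e^y)$ is concave and decreasing for $y\le0$. Hence $e^{-f}$ is concave whenever $\ln f$ is convex. Examples are $f(r)=e^{-ar}$ and $f(r)=(1+ar)^{-b}$ with $a,b>0$.

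\subsubsection{Any Horizon, Many Expected Packets}

We return to general convex $f$ and the affine choice \eqref{eq:affine}. When many packets are expected, the terms involving two different times turn out to be of lower order.

\begin{lemma}\label{lem:dense}
There is an absolute constant $\mu_0$ such that, for affine $\lambda_i$ and every $T$, we have $\Phi''+\delta\Phi'\le0$ wherever $\mu(t)\ge\mu_0$.
\end{lemma}

\begin{proof}
All implied constants are absolute, and $\mu$ is assumed large. Call a count $s$ \emph{typical} if $\mu/2\le s\le2\mu$. By Chernoff's bounds, $\E[(s+\mu)^5;\ s\text{ atypical}]$ is exponentially small in $\mu$. Put
\[
\mathcal Z=\E\sum_{k:\ s_k\ \rm typical}\big(\delta^2|u_k|^2+z^2u_k^*\Pi_ku_k\big).
\]

\emph{Terms involving one time.} For typical $s$ we have $n=p+s-1\ge8$, so $r(n)\le-1/18$. By \eqref{eq:CS},
\[
\delta^2\le2\Big(\delta+\frac{n-3}{n(n+1)}U\Big)^2+\frac{2z^2}n .
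\]
Lemma \ref{lem:pointwise} then gives $-\mathcal Q_p\gtrsim\delta^2(p+s)^{-2}+z^2(p+s)^{-3}$.

For atypical $s$, the same lemma gives $\mathcal Q_p\le0$ if $p\ge7$, and $\mathcal Q_p\le z^2$ if $p<7$. In the second case the typical outcomes contribute $\gtrsim z^2\mu^{-3}$ to $-\E\,\mathcal Q_p$, which absorbs the atypical ones. Thus, for all $p>0$,
\[
-\E\,\mathcal Q_p\gtrsim\E\big[\delta^2(p+s)^{-2}+z^2(p+s)^{-3};\ s\text{ typical}\big].
\]
Comparing (F2) with \eqref{eq:onesite} shows that
\[
|u_k|^2=\sum_jb_j(p_j+s_k)^{-2},\qquad u_k^*\Pi_ku_k=\sum_jb_j(p_j+s_k)^{-3}.
\]
Conditioning on the times other than $k$ and summing over $k$, we obtain
\begin{equation}\label{eq:diag}
-\E\sum_k\big(L_k^{(2)}\varphi+\delta L_k\varphi\big)\gtrsim\mathcal Z .
\end{equation}

\emph{Terms involving two times.} By independence, $\E\,L_kL_l\varphi$ depends on $L$ only through the linear functional $\psi\mapsto\E\,L\psi$. We replace $L$ by an operator with the same functional that vanishes at atypical counts.

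Define a signed measure $\varrho$ on the positive integers by
\[
\sum_y\varrho(y)\psi(y)=\E[L\psi;\ s\text{ atypical}].
\]
It has total mass $0$ and first moment $\delta\,\Prob(\text{atypical})$. Let $\kappa$ be the kernel of $L$, as in the proof of Lemma \ref{lem:curved}. The kernel
\[
\hat\kappa(\eps)=\one_{\{s\ \rm typical\}}\Big[\kappa(\eps)+\frac{\varrho(s+\eps)}{\Prob(\text{typical})}\Big]
\]
defines the same functional. Put $\ell=|\delta|+z\sqrt\mu$. By \eqref{eq:CS}, $|\kappa(\pm1)|\le|\delta|+z\sqrt s$, so $\sum_y|\varrho(y)|(y+\mu)^4\lesssim\ell$. At typical $s$ we therefore have
\[
\sum_\eps\eps\,\hat\kappa(\eps)=\frac\delta{\Prob(\text{typical})},\qquad
\sum_\eps|\hat\kappa(\eps)|\,\eps^2\max\Big(1,\frac s{s+\eps}\Big)^2\lesssim\ell .
\]
So \eqref{eq:b} holds for $\hat\kappa$ with $b_k(\eps)\lesssim|\hat\kappa_k(\eps)|(|\delta|+\ell/\mu)/\mu$.

Next, $\|(I+\eps\Pi_k)^{-1}\|\le\max(1,s_k/(s_k+\eps))$ and
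\[
a_k(\eps)=\eps u_k-\eps^2(I+\eps\Pi_k)^{-1}\Pi_ku_k .
\]
At typical counts $\Pi_k\preceq(2/\mu)I$, and hence
\begin{gather*}
|\bar a_k|^2\lesssim\delta^2|u_k|^2+\frac{\ell^2}\mu u_k^*\Pi_ku_k,\\
\sum_\eps|\hat\kappa_k(\eps)|\,a_k(\eps)^*\Pi_ka_k(\eps)\lesssim\ell\,u_k^*\Pi_ku_k .
\end{gather*}
Since $|\delta|\ell+\ell^2/\mu\lesssim\mu\delta^2+z^2$, Lemma \ref{lem:cross} yields $\E\sum_{k\ne l}L_kL_l\varphi\lesssim\mathcal Z/\mu$. For large $\mu$ this is outweighed by \eqref{eq:diag}.
\end{proof}

\begin{proposition}\label{prop:dense}
There is an absolute constant $M_0$ with the following property. Consider any number of identical collinear sensors, and let $f$ be convex and nonincreasing with $f(0)=1$. If $M(\xi_i)\ge M_0$ for some $i$, then every finite-horizon cost and every long-run cost is minimized at a sensor location.
\end{proposition}

\begin{proof}
Take $M_0=\mu_0+2$. It suffices to treat a finite-horizon cost, which is the expectation of a finite sum of functions of the form \eqref{eq:phi}. Denote this sum again by $\varphi$. Property (F1), inequality \eqref{eq:reduction} and Lemma \ref{lem:dense} all apply to it.

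Suppose that some $d\in(\xi_j,\xi_{j+1})$ is strictly better than every sensor location. Form $\Phi$ from \eqref{eq:affine} and the constant $q$. Its minimum on $[0,1]$ is attained at an interior point $t_*$, and $\Phi(t_*)$ is less than the cost at every sensor. By convexity,
\[
\Phi(t_*)\ge\varphi\big(1+\mu(t_*),\dots,1+\mu(t_*)\big).
\]

At the location $\xi_i$, the count is $1+Y$ for a Bernoulli sum $Y$ with mean at least $M_0-1$. Thus
\[
\E\frac1{1+Y}=\int_0^1\E(1-y)^Y\,dy\le\int_0^1e^{-y\E Y}\,dy\le\frac1{M_0-1}.
\]
By the concavity in (F1), the cost at $\xi_i$ is at most $\varphi(M_0-1,\dots,M_0-1)$. Since $\varphi$ is nonincreasing, we conclude that $\mu(t_*)>M_0-2=\mu_0$.

By Lemma \ref{lem:dense}, $e^{\delta t}\Phi'(t)$ is nonincreasing near $t_*$, and it vanishes at $t_*$. So $t_*$ is also a local maximum, and the polynomial $\Phi$ is constant. This contradicts $\Phi(t_*)<\Phi(0)$.
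\end{proof}

\subsubsection{An Example}

The following example shows that Propositions \ref{prop:one} and \ref{prop:all} cannot be strengthened to the piecewise concavity suggested in \cite{THP}.

Let $f(r)=e^{-r}$, $A=C=P_0=1$ and $Q=0$. Place three identical sensors at $-\ln(10/9)$, $0$ and $\ln10$. Then $J_1(d)=\E[R/(R+X_d)]$. As $R\to0$, this function converges on $[0,\ln10]$, together with its derivatives, to
\[
\Prob(X_d=0)=(1-0.9e^{-d})(1-e^{-d})(1-0.1e^{d}).
\]
The second derivative of the right side at $d=0$ is $1.51$. For all small $R$, therefore, $J_1$ is strictly convex immediately to the right of the middle sensor.

\section{General Cases}
\label{sec:general}

The line can be replaced by a finite connected simple graph with positive edge lengths and an identical sensor at each vertex. The base station may then lie anywhere on an edge, and distances are measured along shortest paths. The distance to a fixed sensor is concave along an edge. So its composition with $f$ is convex, and its composition with a concave $e^{-f}$ is concave. Let $q$ be the value of $f$ at the distance between the ends of the edge. Since $1-f$ is concave, nondecreasing and zero at the origin, its composition with the distance satisfies the triangle inequality, and this gives \eqref{eq:geometry}. Our proofs use no other geometric facts, so all three propositions hold on such graphs.

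The reduction \eqref{eq:reduction} alone settles two small cases on the line, for every convex $f$ and every horizon. With three identical sensors there is only one outer sensor, so (F1) gives $J_T(d)\succeq J_T(\xi_2)$. Next, consider two unequal sensors with $C_1^*R_1^{-1}C_1\succeq C_2^*R_2^{-1}C_2$. A packet from the first is equivalent to a packet from the second together with an extra independent measurement. Delivering the extra measurement at every step can only lower the covariance, and it leaves $\varphi$ convex and nonincreasing. Then \eqref{eq:pair} gives $J_T(d)\succeq J_T(\xi_1)$. This extends Corollary 2 of \cite{THP} to all horizons.

For arbitrary unequal sensors, the optimum need not be at a sensor. Let the state have two coordinates, with $A=P_0=I$, $Q=0$ and $f(r)=e^{-r}$. Two sensors at $0$ measure the first coordinate and two sensors at $\ln4$ measure the second, all with noise variance $R$. As $R\to0$,
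\[
\tr J_1(d)\to(1-e^{-d})^2+(1-e^d/4)^2,\qquad 0\le d\le\ln4 .
\]
The limit is $9/16$ at both sensor locations and $1/2$ at the midpoint. For small $R$ the midpoint is therefore better than every sensor location. By continuity, this remains true if the four sensors are moved slightly apart.

\section{Conclusion}

We studied the placement of a base station among any number of identical collinear sensors, with independent losses and a convex, nonincreasing arrival probability $f$ with $f(0)=1$. Every weighted trace of the one-step expected covariance is minimized at a sensor location. The same is true of finite-horizon and long-run costs if $e^{-f}$ is concave, or if some sensor location receives at least $M_0$ packets per step on average. We have not computed the absolute constant $M_0$. For four or more sensors and horizons longer than one step, we do not know whether both of these conditions can be dropped.

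\end{document}
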